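# ONE RATING PER USER IS ENOUGH: CALIBRATED PREFERENCE BANDITS WHEN USERS DISAGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner often receives a single binary response from each anonymous user. When users disagree and the evaluation scale is fixed, such responses do not determine which arm has the highest average utility. We study this problem in contextual bandits with a known affine calibration, where the sensitivity and offset of a logistic response vary across rounds. The population of users is arbitrary. We propose a phased elimination algorithm based on balancing weights. For every compactly supported calibration distribution, it is minimax optimal in the horizon $T$ up to a factor $\log^2T$, without knowing that distribution. We then compute the rates when the calibration ranges over a rectangle, which may be arbitrarily small. For pointwise ratings, the minimax regret is $\sqrt T\exp\big((\log T)^{1/2+o(1)}\big)$, so disagreement costs less than any power of $T$. For pairwise comparisons, it is $\widetilde\Theta(T^{1-\omega/2})$, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals that tends to zero as the rectangle shrinks. The cancellation of the offset favors comparisons when users agree, but it makes them polynomially worse than ratings when users disagree.

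## 1 INTRODUCTION

Systems trained from human feedback typically ask users to approve one response or to choose between two (Dudík et al., 2015; Christiano et al., 2017). Anonymous (2026) studied both protocols under a known, context-dependent calibration, consisting of a sensitivity that multiplies utility and an offset that shifts it. They found an asymptotic advantage for comparisons, because large offsets saturate ratings but cancel from score differences. In their model, evaluation standards vary, while every response reflects the same preferences.

Users also differ in what they prefer. A terse answer may slightly please most readers and be useless to the rest. It then wins most comparisons and collects most approvals, although it lowers average utility. At a fixed calibration, no method can avoid this error from one comparison per user (Siththaranjan et al., 2024; Gölz et al., 2025). Recent remedies collect more from each person, such as repeated comparisons or response times (Aiyer & Shao, 2026; Echenique et al., 2026).

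To capture both kinds of heterogeneity, we study calibrated preference bandits with $K$ arms and $d$-dimensional contexts, in which every round brings a new user with hidden parameters. The parameters are bounded and otherwise have an arbitrary distribution. Regret is measured in population-average utility. Our main assumption is that the calibration retains some variation after conditioning on the features that determine utility. For instance, the same request may be judged once for a draft and once for publication.

In this work, we determine how quickly that variation reveals average utility. A natural baseline integrates the approval probability over all offsets, following Lewbel (2000). It faces two obstacles. First, it needs offsets covering the whole real line, and we show that extrapolating from a bounded range of offsets alone loses a power of $T$. Second, it needs the conditional density of the calibration. We overcome the first obstacle by using sensitivity and offset together to cancel the complex poles of the logistic function. We overcome the second with BALANCE, an algorithm that computes its weights from the realized calibrations. Our contributions are as follows.

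- **An Adaptive Algorithm (BALANCE):** For both protocols and every compactly supported calibration distribution, we characterize the minimax regret by a one-dimensional approximation problem. For fixed $d$ and $K$, BALANCE attains it up to a factor $\log^2T$.
- **Pointwise Rating:** If the calibration has a density bounded below on some rectangle, the regret is $\widetilde O(\sqrt{dKT})\exp\big(O(\sqrt{\log T}\log\log T)\big)$. Every algorithm has worst-case regret at least $\sqrt T\exp\big(\Omega(\sqrt{\log T})\big)$.
- **Pairwise Comparison:** Under the same assumption, the minimax regret is $\widetilde\Theta(T^{1-\omega/2})$, which can be arbitrarily close to linear. For each fixed $r$, on narrow rectangles, one rating per user is polynomially better than $r$ repeated comparisons per user.

Section 4 illustrates the separation and its mechanism on a two-arm instance.

**Comparison with related work.** Anonymous (2026) obtain a leading term $\sqrt{dKT}$ for identical users. We recover this term, up to $T^{o(1)}$, for arbitrary populations. Neither model contains the other, since theirs permits history-dependent calibration and requires no variation. At a fixed sensitivity, Aiyer & Shao (2026) show that resolving an average-utility gap $\Delta$ requires a budget of $\Theta(\log(1/\Delta))$ comparisons from a single user. With varying calibration, we need one bit per user at every accuracy. Wang & Shah (2019) and Lee et al. (2026) compare pointwise and pairwise methods in different models.

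In econometrics, special-regressor methods rely on large support or tail restrictions (Lewbel, 2000; Khan & Tamer, 2010). Fox et al. (2012) prove identification of the random coefficients logit model from local variation, and Escanciano (2022) shows that its distribution function and quantiles are identified only irregularly. Identification through analyticity is therefore known. To our knowledge, the rates, the pole-cancellation argument and the separation between protocols are new.

Our reduction uses the duality between linear estimators and two-point lower bounds (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). The algorithm combines minimax linear weights (Donoho, 1994; Hirshberg & Wager, 2021) with reward-independent exploration (Zanette et al., 2021). Bounding extrapolation error by complex analysis is classical; see Polyanskiy et al. (2017) and Trefethen (2020).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

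**Notation.** Let $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $\sigma(x)=(1+\mathrm e^{-x})^{-1}$. The vector $e_i\otimes z\in\mathbb R^{dK}$ has $z$ in block $i$ and zeros elsewhere. We write $\mathbf I$ for the identity matrix, $\mathrm i$ for the imaginary unit, and $\|\mu\|$ for the total variation norm of a signed measure. Positive constants $c,C$ may change between lines. They may depend on $L,S,\nu,p,\bar\alpha$ below, but not on $d,K,T$.

### 2.1 Problem Setup

Fix $d\ge1$, $K\ge2$, $T\ge16$ and known $L,S>0$. Let
$$\mathcal B=\{\Theta=(\theta_1,\dots,\theta_K):\ \theta_i\in\mathbb R^d,\ \|\theta_i\|_2\le S\}.$$
A *population* is an unknown probability measure $\Pi$ on $\mathcal B$, with mean $\Theta^\star=(\theta_1^\star,\dots,\theta_K^\star)$. In round $t$, the learner sees a context $z_t$ with $\|z_t\|_2\le L$ and a calibration $\xi_t=(\alpha_t,\beta_t)\in(0,\infty)\times\mathbb R$. The user's parameter $\Theta_t\sim\Pi$ is never revealed.

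**Assumption 2.1 (Independent users).** The triples $(z_t,\xi_t,\Theta_t)$ are i.i.d., and $\Theta_t$ is independent of $(z_t,\xi_t)$.

**Pointwise and pairwise feedback.** The learner chooses an arm $a_t$ or a pair $(a_t,b_t)$, possibly with $a_t=b_t$. Given the user and everything observed so far, the response is
$$R_t\sim\mathrm{Bernoulli}\big(k(\xi_t,\langle x_t,\Theta_t\rangle)\big),$$
with $x_t$ and $k$ as in Table 1.

Table 1: The two protocols. Here $B$ bounds $|\langle x_t,\Theta\rangle|$, and $\kappa$ enters the regret bound.

| Feedback | Feature $x_t$ | Kernel $k(\xi,u)$ | $B$ | $\kappa$ |
|---|---|---|---|---|
| Pointwise | $e_{a_t}\otimes z_t$ | $\sigma(\alpha u+\beta)$ | $LS$ | $2$ |
| Pairwise | $(e_{a_t}-e_{b_t})\otimes z_t$ | $\sigma(\alpha u)$ | $2LS$ | $K$ |

**Objective: regret in average utility.** Let $s_{t,i}=\alpha_t\langle z_t,\theta_i^\star\rangle+\beta_t$ and $s_t^\star=\max_is_{t,i}$. We use the regrets of Anonymous (2026), evaluated at the population mean:
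$$\mathrm{Reg}_{\rm pt}(T)=\sum_{t=1}^T(s_t^\star-s_{t,a_t}),\qquad \mathrm{Reg}_{\rm pr}(T)=\sum_{t=1}^T\Big(s_t^\star-\frac{s_{t,a_t}+s_{t,b_t}}2\Big).$$

**Assumption 2.2 (Calibration spread).** Let $\nu$ be a probability measure with compact support in $(0,\infty)\times\mathbb R$, with smallest and largest sensitivities $\alpha_-$ and $\alpha_+$. For constants $p\in(0,1]$ and $\bar\alpha\ge\alpha_+$, almost surely,
$$\mathbb P(\xi_t\in\cdot\mid z_t)\ge p\,\nu(\cdot),\qquad \mathbb E[\alpha_t\mid z_t]\le\bar\alpha .$$

The calibration itself may be unbounded, and the offset needs no tail condition. In the *rectangle case*, $\nu$ is uniform on a rectangle $Q=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]$ of positive area.

We write $\mathfrak R_{\rm pt}(T)$ and $\mathfrak R_{\rm pr}(T)$ for the minimax expected regrets over all instances satisfying both assumptions with given $\nu,p,\bar\alpha$. Statements without a subscript apply to both protocols.

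## 3 THE ALGORITHMS

### 3.1 The common framework

BALANCE runs in phases $\ell=0,1,\dots$ and maintains an active set $\mathcal A_\ell(z)$ for every context, starting from $\mathcal A_0(z)=[K]$. Let $\mathcal X_\ell(z)$ be the set of features of actions that use only active arms. Set
$$G=\lceil\log_2(KT)\rceil,\qquad \Lambda^2=\tfrac12\log(2K^2T^2).$$
Each phase has three steps.

1. **Exploration.** Play $G$ blocks of $2^\ell$ rounds. In each round, choose the active feature that is least covered within the current block. Let $\mathcal T_\ell$ be the set of rounds in the phase.

2. **Balancing.** For a query $x\in\mathbb R^{dK}$, define
$$\mathrm{rad}_\ell(x)=\min_{b\in\mathbb R,\ w\in\mathbb R^{\mathcal T_\ell}}\Big\{\sup_{\Theta\in\mathcal B}\Big|b+\sum_{t\in\mathcal T_\ell}w_tk(\xi_t,\langle x_t,\Theta\rangle)-\langle x,\Theta\rangle\Big|+\Lambda\|w\|_2\Big\}.\tag{1}$$
The objective is convex and coercive. Using its minimizer of least norm, set $\widehat u_\ell(x)=b+\sum_tw_tR_t$.

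3. **Elimination.** Write $x_{ij}(z)=(e_i-e_j)\otimes z$ and set
$$\mathcal A_{\ell+1}(z)=\big\{j\in\mathcal A_\ell(z):\ \widehat u_\ell(x_{ij}(z))\le\mathrm{rad}_\ell(x_{ij}(z))\ \text{ for all } i\in\mathcal A_\ell(z)\big\}.\tag{2}$$
If this set is empty, keep $\mathcal A_\ell(z)$ instead.

**Algorithm 1** BALANCE

> **for** phase $\ell=0,1,\dots$, stopping after round $T$ **do**
> &emsp;**for** block $1,\dots,G$ **do**
> &emsp;&emsp;Set $V\leftarrow2L^2\mathbf I$.
> &emsp;&emsp;**for** each of the next $2^\ell$ rounds $t$ **do**
> &emsp;&emsp;&emsp;Compute $\mathcal A_\ell(z_t)$ from the completed phases by (1) and (2).
> &emsp;&emsp;&emsp;Play an active action whose feature $x_t$ maximizes $\|x\|_{V^{-1}}$ over $\mathcal X_\ell(z_t)$, with a fixed tie-breaking rule.
> &emsp;&emsp;&emsp;Store $(x_t,\xi_t,R_t)$ and set $V\leftarrow V+x_tx_t^\top$.

The weights in (1) control the bias for every possible user, and hence for every population.

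**Lemma 3.1 (Confidence).** *For a completed phase $\ell$ and a query $x$ determined by the context of a later round, $|\widehat u_\ell(x)-\langle x,\Theta^\star\rangle|\le\mathrm{rad}_\ell(x)$ with probability at least $1-(KT)^{-2}$.*

The proof is in Appendix B.

### 3.2 Pointwise and pairwise guarantees

For $b\in\mathbb R$ and $q\in L^2(\nu)$, let $g_{b,q}(u)=b+\int q(\xi)k(\xi,u)\,d\nu(\xi)$. Regret is governed by the *modulus*
$$\mathcal M(\delta)=\inf_{b,q}\Big\{\sup_{|u|\le B}|g_{b,q}(u)-u|+\delta\|q\|_{L^2(\nu)}\Big\}.$$
In the rectangle case, let $\tau=\pi^2/(2LS)^2$ and define
$$\omega=\frac{\mathcal E(0)}{\mathcal E(\alpha_-^2)}\in(0,1),\qquad \mathcal E(y)=\int_{-\tau}^y\frac{dx}{\sqrt{(x+\tau)(\alpha_-^2-x)(\alpha_+^2-x)}}.\tag{3}$$

**Theorem 3.2 (Regret upper bounds).** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{\kappa dK}\,\log^2(KT)\;T\,\mathcal M(T^{-1/2}).$$
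*In the rectangle case,*
$$\mathbb E[\mathrm{Reg}_{\rm pt}(T)]\le\sqrt{dKT}\,\log^2(KT)\,\exp\big(C\sqrt{\log T}\,\log\log T\big),$$
$$\mathbb E[\mathrm{Reg}_{\rm pr}(T)]\le CK\sqrt d\;T^{1-\omega/2}\log^4(KT).$$

The three bounds are proved in Appendices C.1, C.2 and C.3.

**Remark 3.1 (Required information).** The algorithm uses only $L,S,K,T$ and its observations. It does not know $\nu$, $p$, or the location of the rectangle.

**Remark 3.2 (Comparing the protocols).** The pointwise exponent is $1/2$ for every rectangle and every utility range. In contrast, $\omega\to0$ as $\alpha_+\downarrow\alpha_-$, because the denominator in (3) diverges. Dropping the increasing factor $(\alpha_+^2-x)^{-1/2}$ from both integrals can only increase their ratio, so
$$\omega\le\frac2\pi\arctan\frac{\pi}{2LS\alpha_-}\le\frac1{LS\alpha_-}.\tag{4}$$

The next theorem shows that the gap is inherent in the feedback.

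**Theorem 3.3 (Regret lower bounds).** *For every $\nu$ and both protocols, $\mathfrak R(T)\ge c\,T\,\mathcal M(T^{-1/2})$. In the rectangle case,*
$$\mathfrak R_{\rm pt}(T)\ge c\sqrt T\exp\big(c\sqrt{\log T}\big),\qquad \mathfrak R_{\rm pr}(T)\ge c\,\frac{T^{1-\omega/2}}{\log^3T}.$$
*These bounds hold even with a constant context and with $\xi_t\sim\nu$ for a known $\nu$.*

The proofs are in Appendices D.1–D.3. Finally, the rate $T^{1/2+o(1)}$ needs both parts of the calibration, and repeating a comparison does not in general replace the offset.

**Proposition 3.4 (Restricted calibration and repeated comparisons).** *If $\nu$ has finite support, then $\mathfrak R(T)\ge cT$ for both protocols. In each of the following cases, there is $\gamma>0$ such that the minimax regret is at least $T^{1/2+\gamma}$ for all large $T$:*

*(a) ratings, when $\alpha$ is constant under $\nu$;*

*(b) ratings, when $\beta=0$ under $\nu$;*

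*(c) comparisons that each user answers $r$ times independently, when $r$ is fixed and $\alpha_+/\alpha_-\le1+1/r$.*

The proof is in Appendix D.4.

## 4 A WORKED EXAMPLE

We report no experiments. The following instance can be checked by hand.

**Instance construction.** Take $d=1$, $K=2$, $L=1$, $S=5$ and $z_t=1$, with calibration uniform on $[1,2]\times[-0.1,0.1]$. Arm 2 has utility $0$ for everyone. Arm 1 has utility $U=1$ for three quarters of users and $U=-5$ for the rest, so arm 2 is better on average by $1/2$.

At every calibration, arm 1 wins a comparison with probability above $\frac34\sigma(1)>0.54$. Its approval rate also exceeds $\frac34\sigma(0.9)>0.53$, whereas that of arm 2 is below $0.53$. Following either statistic gives linear regret. Over all populations with these parameters, ratings achieve regret $T^{1/2+o(1)}$, while (4) shows that comparisons require $\widetilde\Omega(T^{0.9})$.

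**Why the offset helps.** Let $F(\alpha,\beta)=\mathbb E\,\sigma(\alpha U+\beta)$. The target is $\mathbb EU=4\,\partial_\alpha F(0,0)$, so the learner must extrapolate to zero sensitivity. The poles of $\sigma$ at $\pm\mathrm i\pi,\pm3\mathrm i\pi,\dots$ limit the accuracy of this extrapolation. However, at $\beta=0$,
$$\alpha^2\partial_\alpha^2F+\pi^2\partial_\beta^2F+4\alpha\,\partial_\alpha F+2F=\mathbb E\,\widetilde\sigma(\alpha U),\qquad\widetilde\sigma(x)=\big((x^2+\pi^2)\sigma(x)\big)''.$$
Ratings can thus simulate a link with no poles at $\pm\mathrm i\pi$. Comparisons do not supply the term $\partial_\beta^2F$. Appendix C.2 applies this idea to about $\sqrt{\log T}$ poles at once.

## 5 CONCLUSION

Known variation in evaluation standards makes average utility learnable from one bit per user. Ratings attain regret $T^{1/2+o(1)}$ on every rectangle of calibrations, whereas comparisons have the strictly larger exponent $1-\omega/2$.

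The results rely on an exact logistic link, observed calibration, and independence between user and calibration. The constants are large, and we make no running-time claim for the supremum in (1). Two gaps remain: the factor $\log\log T$ inside the exponential for ratings, and the optimal joint dependence on $d$ and $K$.

## AI USE STATEMENT

An AI system formulated and proved these results and wrote the text. The proofs have not been formally verified.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Context-aware preference bandits with heterogeneous human feedback. Submitted to ICLR 2027, 2026.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

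R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1), 1994.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

F. Echenique, A. Fallah, B. Huang, and M. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.

J. C. Escanciano. Semiparametric identification and Fisher information. *Econometric Theory*, 38(2), 2022.

J. Fox, K. Kim, S. Ryan, and P. Bajari. The random coefficients logit model is identified. *Journal of Econometrics*, 166(2), 2012.

P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49(6), 2021.

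S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78(6), 2010.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Lee, M. Ha, S. Kim, Y. Kim, E. Lee, S. Shin, and K.-S. Jun. Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209, 2026.

A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97(1), 2000.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

A. Siththaranjan, C. Laidlaw, and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

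L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. *AAMAS*, 2019.

A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A AUXILIARY RESULTS

### A.1 The modulus

For a signed measure $\mu$ on $[-B,B]$, let $F_\mu(\xi)=\int k(\xi,u)\,d\mu(u)$. Call $\mu$ *$\delta$-admissible* if $\|\mu\|\le1$, $\int d\mu=0$ and $\|F_\mu\|_{L^2(\nu)}\le\delta$.

**Lemma A.1.** *Let $0<\delta\le1$.*

*(a) $\mathcal M(\delta)$ is the maximum of $\int u\,d\mu$ over $\delta$-admissible $\mu$.*

*(b) The ratio $\mathcal M(\delta)/\delta$ is nonincreasing and at least $B$. With $A=2\mathcal M(\delta)/\delta\ge2B$, some $g=g_{b,q}$ satisfies*
$$\sup_{|u|\le B}|g(u)-u|\le A\delta,\qquad\|q\|_{L^1(\nu)}\le\|q\|_{L^2(\nu)}\le A.\tag{5}$$

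*Proof.* (a) Give $C[-B,B]\oplus L^2(\nu)$ the sum of the two norms. Then $\mathcal M(\delta)$ is the distance from $(u\mapsto u,\,0)$ to the subspace $\{(g_{b,q},\delta q)\}$. By Hahn–Banach, this distance is the maximum of $\int u\,d\mu$ over pairs $(\mu,h)$ with $\|\mu\|\le1$ and $\|h\|_{L^2(\nu)}\le1$ that annihilate the subspace. Annihilation means $\int d\mu=0$ and $F_\mu=-\delta h$.

(b) Monotonicity follows from the definition. If $g$ has uniform error $\epsilon$, then $2B-2\epsilon\le g(B)-g(-B)\le\|q\|_{L^2(\nu)}$. Hence $\epsilon+\delta\|q\|_{L^2(\nu)}\ge B\delta$. Any pair within a factor 2 of the infimum satisfies (5). ∎

### A.2 Analytic estimates

We use the following classical facts (DeVore & Lorentz, 1993; Ransford, 1995).

- **Polynomials.** If $P$ has degree at most $D\ge1$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le D^2$ there (Markov), and $|P(x)|\le(|x|+\sqrt{x^2-1})^D$ for real $|x|\ge1$ (Chebyshev). Markov's inequality implies $\sup_{[-1,1]}|P|\le CD^2\int_{-1}^1|P|$ for every $P$ of degree at most $D$.
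- **Two-constants theorem.** Let $f$ be holomorphic on a domain $\Omega$, with $|f|\le M$ on $\Omega$ and $|f|\le M\delta$ on a segment $I\subset\Omega$. Then $|f(\zeta)|\le M\delta^{h(\zeta)}$. Here $h(\zeta)$ is the probability that Brownian motion from $\zeta$ hits $I$ before leaving $\Omega$. It is bounded below by a positive constant on each compact subset of $\Omega$.
- **Partial fractions.** Locally uniformly away from the poles, with the first sum taken symmetrically,
$$\sigma(x)=\frac12+\sum_{n\ \rm odd}\frac1{x-\mathrm i\pi n}=\frac12+\sum_{n\ge1\ \rm odd}\frac{2x}{x^2+\pi^2n^2}.\tag{6}$$

Constants in the next two lemmas depend only on the sets involved.

**Lemma A.2.** *Let $Q\subset\mathbb R^s$ be a nondegenerate compact box, with $s\in\{1,2\}$. Let $f$ be holomorphic with $|f|\le1$ on a fixed complex neighborhood of $Q$. If $\int_Q|f|\le\mathrm e^{-N}$ with $N\ge1$, then every partial derivative of $f$ of order $l\le N$ is at most $(CN^2)^{l+s}\mathrm e^{-N}$ in absolute value on $Q$.*

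*Proof.* The Chebyshev expansion of $f$ converges geometrically on a smaller fixed complex neighborhood. Truncating it gives a polynomial $P$, of degree at most $CN$ in each variable, with $|f-P|\le\mathrm e^{-N}$ there. Thus $\int_Q|P|\le C\mathrm e^{-N}$. The polynomial inequalities, applied in each variable, give the stated bound for $P$. By Cauchy's estimates, derivatives of $f-P$ of order $l$ are at most $l!\,C^l\mathrm e^{-N}\le(CN)^l\mathrm e^{-N}$. ∎

For disjoint nondegenerate compact real intervals $I,J$, let $h$ be the continuous function on the Riemann sphere that is harmonic off $I\cup J$, equals 1 on $I$, and equals 0 on $J$. Put $\omega(I,J)=h(\infty)\in(0,1)$. Then $\omega(J,I)=1-\omega(I,J)$.

**Lemma A.3.** *Let $f$ be holomorphic off $J$, including at $\infty$, with $|f(\zeta)|\le1+1/\mathrm{dist}(\zeta,J)$. If $\int_I|f|\le\mathrm e^{-N}$ with $N\ge1$, then $|f(\infty)|\le CN^2\mathrm e^{-N\omega(I,J)}$.*

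*Proof.* Since $|f(\infty)|\le1$, we may assume $N^{-2}<\mathrm{dist}(I,J)$. Lemma A.2 gives $|f|\le CN^2\mathrm e^{-N}$ on $I$.

By the maximum principle, $h$ is at most a constant times the Green function of the complement of $J$ with pole at $\infty$. For $J=[-1,1]$, that function is $\log|\zeta+\sqrt{\zeta^2-1}|$. Hence $h(\zeta)\le C\sqrt{\mathrm{dist}(\zeta,J)}$.

The function $\log|f|+Nh$ is subharmonic on $\{\mathrm{dist}(\zeta,J)>N^{-2}\}\setminus I$. It is at most $\log(CN^2)$ on both parts of the boundary, and therefore at $\infty$. ∎

**Lemma A.4 (A Remez-type inequality).** *If $P$ has degree at most $D$ and $0<a\le1/2$, then, over real $y$,*
$$\sup_{|y|\le1}|P(y)|\le2\mathrm e^{2aD}\sup_{a\le|y|\le1}|P(y)|.$$

*Proof.* Normalize the supremum on the right to 1, and write $P(y)=P_0(y^2)+yP_1(y^2)$. On $[a^2,1]$ we have $|P_0|\le1$ and $|P_1|\le1/a$. By Chebyshev's inequality, these bounds extend to $[0,a^2]$ at the cost of a factor $\big(\frac{1+a}{1-a}\big)^{D/2}\le\mathrm e^{2aD}$. This gives the claim for $|y|\le a$. ∎

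## B CONFIDENCE ANALYSIS

**Proof of Lemma 3.1.** Condition on the history before phase $\ell$ and on all contexts and calibrations up to round $T$. This fixes the actions of the phase, the query and the weights. The responses in the phase are then independent, with means $\int k(\xi_t,\langle x_t,\Theta\rangle)\,d\Pi(\Theta)$. Averaging over $\Theta$ shows that the bias of $\widehat u_\ell(x)$ is at most the supremum in (1). By Hoeffding's inequality, its deviation from its mean exceeds $\Lambda\|w\|_2$ with probability at most $2\mathrm e^{-2\Lambda^2}=(KT)^{-2}$. ∎

**Lemma B.1 (Size of the radius).** *Let $V_1,\dots,V_G$ be the final matrices of the blocks in a completed phase $\ell$, and let $x=x_{ij}(z)$ for a later context $z$. Condition on the history before the phase, its contexts, and $z$. With probability at least $1-2^{-G}$,*
$$\mathrm{rad}_\ell(x)\le2\Gamma\max_{m\in[G]}\|x\|_{V_m^{-1}},\qquad\Gamma=C\sqrt\kappa\,\Lambda\sqrt T\,\mathcal M(T^{-1/2}).$$

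*Proof.* Under this conditioning, the features $x_t$ are fixed and the calibrations are independent. Fix one block with final matrix $V$. All sums below run over that block.

Put $v_t=x^\top V^{-1}x_t$. Then
$$\|v\|_2\le\|x\|_{V^{-1}},\qquad x-\sum_tv_tx_t=2L^2V^{-1}x.$$
The vectors $V^{-1}x$ and $v_tx_t$ are supported on a common set of at most $\kappa$ arm blocks. For ratings, this holds because $V$ is block diagonal. Every $\Theta\in\mathcal B$ has norm at most $S\sqrt\kappa$ on those blocks, so
$$\Big|\langle x,\Theta\rangle-\sum_tv_t\langle x_t,\Theta\rangle\Big|\le\sqrt{2\kappa}\,LS\,\|x\|_{V^{-1}}.\tag{7}$$

Take $A$ and $g=g_{b_0,q}$ from (5) with $\delta=T^{-1/2}$. Let $\lambda_t\le1/p$ be the density of $\nu$ with respect to $\mathbb P(\xi_t\in\cdot\mid z_t)$. In (1), try
$$b=b_0\sum_tv_t,\qquad w_t=v_t\,q(\xi_t)\lambda_t(\xi_t),$$
with zero weights outside the block. Then $\mathbb E\|w\|_2\le A\|v\|_2/\sqrt p$.

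Let $Y(\Theta)=b+\sum_tw_tk(\xi_t,\langle x_t,\Theta\rangle)$. Its mean is $\sum_tv_tg(\langle x_t,\Theta\rangle)$, which differs from $\sum_tv_t\langle x_t,\Theta\rangle$ by at most $A\delta\|v\|_1\le A\|v\|_2$.

Almost surely, $k(\xi_t,\cdot)$ is $\alpha_+/4$-Lipschitz whenever $w_t\ne0$. Let $\varepsilon_t$ be independent uniform signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), each of which costs a factor 2, give
$$\mathbb E\sup_\Theta|Y-\mathbb EY|\le2\,\mathbb E\Big|\sum_t\varepsilon_tw_tk(\xi_t,0)\Big|+\alpha_+\mathbb E\sup_\Theta\Big|\sum_t\varepsilon_tw_t\langle x_t,\Theta\rangle\Big|\le\big(2+\alpha_+\sqrt{2\kappa}\,LS\big)\mathbb E\|w\|_2 .$$

Combine these bounds with (7) and $A\ge2LS$. The trial objective has expectation at most $\Gamma\|x\|_{V^{-1}}$, so it is at most $2\Gamma\|x\|_{V^{-1}}$ with probability at least $1/2$. The $G$ blocks give independent trials, and $\mathrm{rad}_\ell(x)$ is at most each trial value. ∎

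## C REGRET UPPER BOUNDS

### C.1 The general bound

Consider a round of phase $\ell+1$ with context $z$ and best arm $i^\star$. By Lemma 3.1, with probability at least $1-1/T$, all intervals used to compute $\mathcal A_{\ell+1}(z)$ are valid. On this event $i^\star$ is never eliminated, and every surviving arm $j$ satisfies
$$\langle z,\theta^\star_{i^\star}-\theta^\star_j\rangle\le2\,\mathrm{rad}_\ell(x_{i^\star j}(z)).$$
Let $W_m=\max_{x\in\mathcal X_\ell(z)}\|x\|_{V_m^{-1}}$. In both protocols, $\|x_{i^\star j}(z)\|_{V_m^{-1}}\le2W_m$. By Lemma B.1 and a union bound over $j$, outside a further event of probability $1/T$, all surviving gaps are at most $8\Gamma\max_mW_m$.

Let $V_{(t)}\preceq V_m$ be the matrix used in round $t$ of block $m$. The contexts $z$ and $z_t$ have the same law, and each is independent of $(\mathcal A_\ell,V_{(t)})$. Therefore $\mathbb EW_m^2\le\mathbb E\|x_t\|^2_{V_{(t)}^{-1}}$. These squared norms are at most 1. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds their sum over the block by
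$$2\log\frac{\det V_m}{\det(2L^2\mathbf I)}\le2dK\log(1+T).$$
Consequently,
$$\mathbb E\max_mW_m\le\Big(\sum_m\mathbb EW_m^2\Big)^{1/2}\le\sqrt{2GdK\,2^{-\ell}\log(1+T)}.$$

The action does not depend on the current calibration, so expected regret in a round is at most $\bar\alpha$ times the expected utility gap. Phase 0 and the failure events contribute at most $CG$. Phase $\ell+1$ has at most $G2^{\ell+1}$ rounds, and it starts only if $G2^\ell\le T$. Summing the geometric series gives
$$\mathbb E[\mathrm{Reg}(T)]\le CG+C\,\Gamma G\sqrt{dKT\log(1+T)}.$$
This is the first bound of Theorem 3.2. ∎

In Appendices C.2, C.3 and D.2–D.4, write $\delta=\mathrm e^{-N}$ with $N\ge1$. The regret statements follow by taking $N=\frac12\log T$.

### C.2 Pointwise feedback

**Proposition C.1.** *In the rectangle case, $\mathcal M_{\rm pt}(\delta)\le C\delta\exp(C\sqrt N\log N)$.*

*Proof.* Since $\mathcal M\le B$, we may assume that $N$ is large. By Lemma A.1, it suffices to bound $\int u\,d\mu$ for a $\delta$-admissible $\mu$.

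**Step 1: centering.** Choose an interior point $(\alpha^\circ,\beta^\circ)$ of $Q$ and put $u_0=\beta^\circ/\alpha^\circ$. Then
$$\alpha u+\beta=\alpha(u+u_0)+(\beta-u_0\alpha).$$
Translating $\mu$ by $u_0$ preserves its first moment, because its total mass is zero. The map $(\alpha,\beta)\mapsto(\alpha,\beta-u_0\alpha)$ preserves area. We may therefore assume that $\mu$ is supported on a fixed interval $[-B',B']$, and that $\int_{Q'}|F_\mu|\le C\delta$ on a fixed box $Q'=[a_1,a_2]\times[-\eta,\eta]$ with $0<a_1<a_2$ and $\eta>0$.

Since $|\sigma(x)|\le1$ for $|\mathrm{Im}\,x|\le\pi/2$, Lemma A.2 applies to a constant multiple of $F_\mu$. For integers $0\le s\le l\le N$ and $\alpha\in[a_1,a_2]$, it gives
$$\Big|\int(\alpha u)^s\sigma^{(l)}(\alpha u)\,d\mu\Big|=\big|\alpha^s\,\partial_\alpha^s\partial_\beta^{\,l-s}F_\mu(\alpha,0)\big|\le(CN^2)^{l+2}\delta.\tag{8}$$

Set
$$y_0=\min\Big\{\frac{a_2-a_1}2,\frac{\pi}{8B'}\Big\},\qquad C_0=\frac{12\,\mathrm e^2a_2}{y_0}.$$
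Let $m$ be the least even integer with $m^2\ge2C_0N$, and put $y_1=\mathrm e^2a_2/(m-1)$. For large $N$, we have $m\le N$ and $y_1\le y_0/2$. Define
$$\Psi(y)=\int\Big(1+\frac{\mathrm iyu}\pi\Big)^{-m-1}d\mu(u),\qquad X=\sup_{y\in[-y_0,y_0]}|\Psi(y)|.$$
On the real line $|\Psi|\le1$, and $|\Psi'(0)|=\frac{m+1}\pi\big|\int u\,d\mu\big|$.

**Step 2: sums over poles.** For $0\le j<m$, multiply (6) by $x^{m-1-j}$ and differentiate $m$ times. The function $\big(x^{m-1-j}-(\mathrm i\pi n)^{m-1-j}\big)/(x-\mathrm i\pi n)$ is a polynomial of degree less than $m$, as is $x^{m-1-j}/2$. Both vanish after differentiation, leaving
$$\frac1{m!}\frac{d^m}{dx^m}\big(x^{m-1-j}\sigma(x)\big)=-\sum_{n\ \rm odd}(\mathrm i\pi n)^{-j-2}\Big(1+\frac{\mathrm ix}{\pi n}\Big)^{-m-1}.$$
The series converges absolutely and uniformly for real $x$. By Leibniz's rule, the left side is a combination of $x^{l-1-j}\sigma^{(l)}(x)$ for $j<l\le m$, with coefficients at most $\binom ml$. Put $x=\alpha u$, integrate against $\mu$, and use (8):
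$$\Big|\sum_{n\ \rm odd}n^{-j-2}\,\Psi(\alpha/n)\Big|\le(CN^2)^{m+2}\delta\qquad(0\le j<m,\ \alpha\in[a_1,a_2]).\tag{9}$$

**Step 3: isolating one pole.** There are $m$ odd integers with $|n|<m$. Fix one of them, $n_0$, with $|n_0|\le(m-1)/\mathrm e^2$, and let
$$\mathcal L(y)=\prod_{n\ {\rm odd},\ |n|<m,\ n\ne n_0}\frac{n_0(1-ny)}{n_0-n}.$$
This polynomial has degree $m-1$. It equals 1 at $1/n_0$ and vanishes at $1/n$ for the other odd $|n|<m$. The absolute values of its coefficients sum to at most $m^{2m}$.

For real $|y|\le1/m$, pairing $n$ with $-n$ gives $\prod|1-ny|\le2$. For some $0\le s<m$, we also have
$$\prod|n_0-n|=2^{m-1}s!\,(m-1-s)!\ge(m-1)!\ge\Big(\frac{m-1}{\mathrm e}\Big)^{m-1}.$$
Hence $|\mathcal L(y)|\le2\mathrm e^{1-m}$ for such $y$.

Combining the sums in (9) with the coefficients of $\mathcal L$ produces
$$n_0^{-2}\Psi(\alpha/n_0)+\sum_{|n|>m,\ n\ \rm odd}n^{-2}\mathcal L(1/n)\Psi(\alpha/n).$$
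In the last sum, $|\alpha/n|\le y_0$ and $\sum n^{-2}\le1$. With $\delta'=(CN^4)^{m+2}\delta$, we obtain
$$|\Psi(\alpha/n_0)|\le\delta'+2m^2\mathrm e^{1-m}X.$$

Now let $y$ be real with $y_1\le|y|\le y_0$. The interval $[a_1/|y|,\,a_2/|y|]$ has length at least 2, so it contains an odd integer. That integer is at most $a_2/y_1=(m-1)/\mathrm e^2$. Thus $y=\alpha/n_0$ for a permitted pair $(\alpha,n_0)$, and
$$\sup_{y_1\le|y|\le y_0}|\Psi(y)|\le\delta'+2m^2\mathrm e^{1-m}X.\tag{10}$$

**Step 4: crossing the gap at zero.** On the complex disk $|y|\le4y_0$, the function $\Psi$ is holomorphic and $|\Psi|\le2^{m+1}$. Its Taylor polynomial $P$ of degree $D=\lceil2N\rceil$ therefore satisfies $|\Psi-P|\le2^m4^{-D}\le\delta$ on $[-y_0,y_0]$.

Apply Lemma A.4 to $P(y_0\,\cdot)$ with $a=y_1/y_0$. Our choice of $m$ gives $2aD\le C_0N/m\le m/2$. By (10),
$$X\le\delta+2\mathrm e^{m/2}\big(\delta+\delta'+2m^2\mathrm e^{1-m}X\big).$$
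For large $N$, the coefficient $4m^2\mathrm e^{1-m/2}$ of $X$ on the right is at most $1/2$. Since $m\le C\sqrt N$, it follows that
$$X\le10\,\mathrm e^{m/2}\delta'\le\delta\exp(C\sqrt N\log N).$$
Finally, Markov's inequality gives $|\Psi'(0)|=|P'(0)|\le D^2(X+\delta)/y_0$. This is the required bound on $\int u\,d\mu$. ∎

### C.3 Pairwise feedback

Let $I_u=[0,B^2]$ and $I_\alpha=[-\pi^2/\alpha_-^2,\,-\pi^2/\alpha_+^2]$. We first check that $\omega(I_\alpha,I_u)$ is the number $\omega$ in (3).

The map $\zeta\mapsto-\pi^2/\zeta$ sends $I_u$ to $[-\infty,-\tau]$, sends $I_\alpha$ to $[\alpha_-^2,\alpha_+^2]$, and sends $\infty$ to $0$. The Schwarz–Christoffel map $\mathcal E$ takes the upper half-plane to a rectangle whose vertical sides are the images of these two intervals. Thus $\mathrm{Re}\,\mathcal E/\mathcal E(\alpha_-^2)$ equals 0 on the first interval and 1 on the second. It extends harmonically by reflection across the rest of the real line, and its value at $0$ is (3).

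**Proposition C.2.** *In the rectangle case, $\mathcal M_{\rm pr}(\delta)\le CN^2\delta^\omega$.*

*Proof.* For a $\delta$-admissible $\mu$, define
$$f(\zeta)=\sum_{n\ge1\ \rm odd}\frac2{\pi^2n^2}\int\frac{u\,\zeta}{\zeta-u^2/n^2}\,d\mu(u).$$
This function is holomorphic off $I_u$ and satisfies $|f(\zeta)|\le C(1+1/\mathrm{dist}(\zeta,I_u))$. Since $\sum_{n\ge1\ \rm odd}n^{-2}=\pi^2/8$, we have $f(\infty)=\frac14\int u\,d\mu$.

By (6) and $\int d\mu=0$, we have $f(-\pi^2/\alpha^2)=F_\mu(\alpha,\beta)/\alpha$. Hence $\int_{I_\alpha}|f|\le C\delta$. Lemma A.3 gives $|f(\infty)|\le CN^2\delta^\omega$, and Lemma A.1 completes the proof. ∎

Propositions C.1 and C.2, inserted into the general bound, complete the proof of Theorem 3.2.

## D REGRET LOWER BOUNDS

### D.1 The general bound

Let $z_t=Le_1$ and $\xi_t\sim\nu$. Put $\delta=c_0T^{-1/2}$ for a small constant $c_0\le1$, and let $\mu$ attain the maximum in Lemma A.1. The positive and negative parts of $\mu$ have equal mass, at most $1/2$. Adding the same atom at $0$ to each gives probability measures $P_+,P_-$ with $P_+-P_-=\mu$. Their means differ by $\mathcal M(\delta)$.

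We define two populations for each protocol.

- **Ratings.** Let $\theta_1=Ue_1/L$, with $U\sim P_+$ or $U\sim P_-$. Give every other arm a deterministic utility equal to the midpoint of the two means.
- **Comparisons.** With equal probability, let $U$ be a draw from $P_+$ or the negative of a draw from $P_-$. Let $\theta_1=\pm Ue_1/(2L)$, where the sign specifies the population, and let $\theta_j=-\theta_1$ for $j\ge2$.

All these parameters lie in $\mathcal B$. In both protocols, arm 1 is better than all other arms by $\mathcal M(\delta)/2$ in one population, and worse by that amount in the other. For any action, the two instantaneous regrets therefore sum to at least $\alpha_-\mathcal M(\delta)/2$.

For any action and calibration $\xi$, the two response probabilities differ by at most $|F_\mu(\xi)|$. They lie in $[c,1-c]$ because $\nu$ has compact support. By the chain rule, the KL divergence between the two transcripts is at most $CT\delta^2$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

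The two expected regrets thus sum to at least $\alpha_-T\mathcal M(\delta)/4$. Lemma A.1 gives $\mathcal M(\delta)\ge c_0\mathcal M(T^{-1/2})$, which proves the general bound. ∎

### D.2 Pointwise feedback

**Proposition D.1.** *For every $\nu$, $\mathcal M_{\rm pt}(\delta)\ge c\,\delta\exp(c\sqrt N)$.*

*Proof.* Take $A$ and $g$ from (5), and let
$$f(u)=g(u+B)-g(u)-B.\tag{11}$$
Then $|f|\le2A\delta$ on $[-B,0]$. Put $W=(1+\max_{\operatorname{supp}\nu}|\beta|)/\alpha_-$ and
$$\Omega=\{|\mathrm{Im}\,u|<\pi/(2\alpha_+)\}\cup\{\mathrm{Re}\,u>W\}.$$
For $u\in\Omega$, we have $u+B\in\Omega$ and $|\sigma(\alpha u+\beta)|\le2$ on the support of $\nu$. Thus $f$ is holomorphic on $\Omega$, with $|f|\le5A$.

For real $u>W$, saturation of $\sigma$ gives $|f(u)+B|\le A\mathrm e^{-\alpha_-(u-W)}$. Put $\lambda=\log(10A/B)\ge1$ and $u^\ast=W+\lambda/\alpha_-$. Then $|f(u^\ast)|\ge B/2$.

Brownian motion from $u^\ast$ first meets the line $\mathrm{Re}\,u=W$ within the segment $|\mathrm{Im}\,u|\le\pi/(4\alpha_+)$ with probability
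$$\frac2\pi\arctan\frac{\pi\alpha_-}{4\alpha_+\lambda}\ge\frac c\lambda.$$
From that fixed compact segment, it hits $[-B,0]$ before leaving $\Omega$ with probability at least $c$. The two-constants theorem gives $B/2\le5A\,\delta^{c/\lambda}$, which means $\lambda^2\ge cN$. Hence $A\ge c\exp(c\sqrt N)$. The claim follows from $\mathcal M_{\rm pt}(\delta)=A\delta/2$. ∎

### D.3 Pairwise feedback

**Proposition D.2.** *For every $\nu$ with $\alpha_-<\alpha_+$, $\mathcal M_{\rm pr}(\delta)\ge c\,\delta^{\omega(I_\alpha,I_u)}/N^3$.*

*Proof.* Take $A$ and $g$ from (5). The odd part of $g(u)-u$ is
$$\rho(u)=\int q\,\big(\sigma(\alpha u)-\tfrac12\big)\,d\nu-u,$$
and $|\rho(u)|\le A\min\{\delta,C|u|\}$ on $[-B,B]$. To isolate the first pair of poles, define
$$f(\zeta)=\int\frac{2\alpha\,q}{\alpha^2\zeta+\pi^2}\,d\nu-\frac8{\pi^2},\qquad\psi(u)=uf(u^2).$$
By (6), $\rho(u)=\sum_{n\ge1\ \rm odd}n^{-1}\psi(u/n)$. Since $|\psi(u)|\le CA|u|$, the double series in Möbius inversion converges absolutely. Writing $\operatorname{mob}$ for the Möbius function, we get
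$$|\psi(u)|=\Big|\sum_{n\ge1\ \rm odd}\frac{\operatorname{mob}(n)}n\,\rho(u/n)\Big|\le A\sum_{n\ge1}\frac{\min\{\delta,C/n\}}n\le CAN\delta .$$
Therefore $\int_{I_u}|f|=2\int_0^B|\psi|\le CAN\delta$.

The function $f$ is holomorphic off $I_\alpha$, with $|f(\zeta)|\le CA(1+1/\mathrm{dist}(\zeta,I_\alpha))$. Lemma A.3, applied to $f/(CAN)$, yields
$$\frac8{\pi^2}=|f(\infty)|\le CAN^3\delta^{\,1-\omega(I_\alpha,I_u)}.$$
The claim follows from $\mathcal M_{\rm pr}(\delta)=A\delta/2$. ∎

Propositions D.1 and D.2, inserted into the general bound, complete the proof of Theorem 3.3.

### D.4 Proof of Proposition 3.4

**Finite support.** The functions $g_{b,q}$ form a finite-dimensional, hence closed, subspace of $C[-B,B]$. Each is bounded and analytic on $\mathbb R$, so none equals $u$ on $[-B,B]$. Thus $\mathcal M(\delta)\ge c$ for all $\delta$, and Appendix D.1 gives linear regret.

For the remaining cases, it suffices to show that $\mathcal M(\delta)/\delta$ grows at least as a positive power of $1/\delta$.

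**(a) Constant sensitivity.** With $\zeta=\mathrm e^{\alpha u}$, we have $\sigma(\alpha u+\beta)=\zeta/(\zeta+\mathrm e^{-\beta})$. As a function of $\zeta$, the function $f$ in (11) is holomorphic off a fixed compact interval $J\subset(-\infty,0)$. It is bounded by $CA(1+1/\mathrm{dist}(\zeta,J))$, and by $2A\delta$ on $I=[\mathrm e^{-\alpha B},1]$. Since $f(\infty)=-B$, Lemma A.3 gives $A\ge c\,\delta^{-\omega(I,J)}/N^2$.

**(b) Zero offset.** The kernel is $\sigma(\alpha u)$, so Proposition D.2 applies with $B=LS$. If $\alpha_-=\alpha_+$, the support is finite.

**(c) Repeated comparisons.** Constants may now depend on $r$. Define the modulus $\mathcal M_r$ using the kernel $\sigma^{(l)}(\alpha u)$, indexed by $(\xi,l)$, where $\xi\sim\nu$ and $l$ is uniform on $\{0,\dots,r-1\}$. The proof of Lemma A.1(a) is unchanged.

The probability of any string of $r$ responses is a polynomial of degree at most $r$ in $\sigma(\alpha u)$. Since $\sigma^{(l)}$ is a polynomial of degree exactly $l+1$ in $\sigma$, this probability is a linear combination of the new kernels and a constant. It is also bounded below. The two comparison populations of Appendix D.1 therefore have KL divergence at most $C\delta^2$ per round, and the regret is at least $cT\mathcal M_r(T^{-1/2})$.

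Put $A=1+2\mathcal M_r(\delta)/\delta$ and take $g$ satisfying (5). By (6), for a constant $b'$,
$$g(u)=b'+\sum_{n\ \rm odd}\Phi_n(u/n),\qquad\Phi_n=\sum_{l<r}n^{-l-1}H_l,\qquad H_l(\zeta)=\frac{(-1)^l\,l!}{r}\int\frac{q(\xi,l)\,d\nu}{(\alpha\zeta-\mathrm i\pi)^{l+1}}.$$
Each $H_l$ vanishes at $\infty$ and is holomorphic off $\Sigma=\{\mathrm i\pi/\alpha:\alpha_-\le\alpha\le\alpha_+\}$.

Since $\alpha_+/\alpha_-<(2r+1)/(2r-1)$, each segment $n\Sigma$ with $n\in\{1,3,\dots,2r-1\}$ is disjoint from all other odd multiples of $\Sigma$. Choose a contour $\mathcal C$ around $\Sigma$, with $0$ outside it, so that each of these $r$ contours $n\mathcal C$ encloses only its own segment.

Fix a bounded domain containing these contours and $[-B,B]$, whose closure avoids all the segments. On it, $|g(u)-u|\le CA$, because $|g(0)|\le A\delta$ and $\|q\|_{L^1}\le A$. The two-constants theorem gives $|g(u)-u|\le CA\delta^{\gamma'}$ on the contours and near $0$, for some $\gamma'>0$. In particular, $|g'(0)-1|\le CA\delta^{\gamma'}$.

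For these $r$ values of $n$, the function $g(n\zeta)-n\zeta-\Phi_n(\zeta)$ is holomorphic inside $\mathcal C$. Cauchy's formula for the exterior of $\mathcal C$ gives
$$|\Phi_n'(0)|=\frac1{2\pi}\Big|\oint_{\mathcal C}\frac{g(n\zeta)-n\zeta}{\zeta^2}\,d\zeta\Big|\le CA\delta^{\gamma'}.$$
The $r\times r$ matrix $(n^{-l-1})$ is a Vandermonde matrix up to row scaling, so it is invertible. Hence $|H_l'(0)|\le CA\delta^{\gamma'}$ for every $l$, and
$$|g'(0)|=\Big|\sum_{n\ \rm odd}\sum_{l<r}n^{-l-2}H_l'(0)\Big|\le CA\delta^{\gamma'}.$$
The two bounds on $g'(0)$ force $A\ge c\,\delta^{-\gamma'}$, as required. ∎
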